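\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\var}{\mathsf{var}}
\newcommand{\itw}{\mathsf{itw}}
\newcommand{\wid}{\mathsf{w}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\spn}{\mathsf{sp}}
\newcommand{\first}{\mathsf{first}}
\newcommand{\adobdd}{\wedge_d\text{-OBDD}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\Ent}{\mathrm{H}}
\newcommand{\Ex}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Clause length, auxiliary variables and the size of\\ ordered and structured decision DNNF}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case size of structured decision DNNF and of OBDD with decomposable AND-nodes for CNF-formulas of size $n$, incidence treewidth $k$ and clause length $\ell$, when the formula may first be re-encoded in any way with $t$ auxiliary variables. If $k$ and $\ell$ exceed an absolute constant and $n\ge k^3(t+1)$, this size is $2^{\Theta(k\min(\ell,\log(n/(t+1))))}$, up to a factor $n$. In particular, for every fixed $0<\varepsilon<1$, neither model has FPT size with clauses of length $\varepsilon\log n$ and $n^{1-\varepsilon}$ auxiliary variables. The earlier hard instances have clauses of linear length and become easy with $O(\log n)$ auxiliary variables.
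\end{abstract}

\section{Introduction}
\label{sec:intro}

Many exact model counters run exhaustive DPLL: they branch on variables, treat independent components separately and cache what they have computed. Huang and Darwiche~\cite{HD05} showed that such a run leaves a circuit as its trace, a decision DNNF (decDNNF). If the solver fixes a variable order in advance, the trace is an OBDD with decomposable $\wedge$-nodes ($\adobdd$). If it follows a fixed recursive partition of the variables, the trace is a structured decDNNF. Lower bounds for these circuits therefore limit the corresponding solvers, whatever their heuristics.

On formulas of size $n$ and primal treewidth $k$, both models have size $2^{O(k)}n$~\cite{OD14,CCR17}. Counting is also fixed-parameter tractable (FPT) in the incidence treewidth~\cite{SS10a}, but Cal\`i, Capelli and Razgon~\cite{CCR17} proved that both models can need size $n^{\Omega(k)}$ at incidence treewidth $k$. Cal\`i and Razgon~\cite{CR25} later rederived the bound for $\adobdd$ from a general method of fooling sets. The hard instances are $2$-CNFs of small treewidth with one or two added clauses of linear length.

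These instances are fragile. One of them differs from an easy formula on a single assignment. All of them become easy if $O(\log n)$ new variables are used to name a true literal in each long clause, because the long clauses then turn into unit clauses. A solver is free to introduce such variables before it starts. This suggests a question that seems not to have been considered: \emph{how long must the clauses be for the separation of primal and incidence treewidth to appear, and how many new variables does it take to remove it?}

Only the extreme cases were understood. With clauses of length $\ell$, the primal treewidth is below $(k+1)\ell$~\cite{KV00}, which gives circuits of size $2^{O(k\ell)}n$. One could hope for much better, since Cai and Li~\cite{CL26} recently improved the corresponding bound for regular resolution to $\ell^{O(k)}n$. With about one new variable per literal occurrence, the clauses can be split so that the primal treewidth becomes $O(k)$~\cite{SS10b}; see~\cite{MW19} for width measures of encodings with unlimited auxiliary variables. For OBDD, the effect of limited nondeterminism has been studied by Bollig and Wegener~\cite{BW99} and by Sauerhoff~\cite{Sau99}.

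We answer both parts of the question. Allow a formula of size at most $n$, incidence treewidth at most $k$ and clause length at most $\ell$ to be replaced by any Boolean function with $t$ additional, existentially quantified variables. For $k,\ell$ above an absolute constant and $n\ge k^3(t+1)$, we show that the worst-case size in either model is
\[
2^{\Theta\left(k\cdot\min\left(\ell,\ \log\frac{n}{t+1}\right)\right)},
\]
up to a factor $n$ in the upper bound. The lower bound holds even when each variable occurs a bounded number of times. The upper bound needs only auxiliary variables that abbreviate subclauses. Thus the exponent obtained through primal treewidth is optimal up to a constant for clauses of at most logarithmic length, in contrast with the result of Cai and Li. Likewise, no use of auxiliary variables improves on clause splitting by more than a constant in the worst-case exponent and a factor $n$. As a by-product, we show that $\adobdd$ do not polynomially simulate structured decDNNF as defined in~\cite{CCR17}, a question left open there. Our lower bounds do not concern unrestricted decDNNF or the relaxed structured model of~\cite{CR25}.

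Section~\ref{sec:def} fixes the notation. Section~\ref{sec:aobdd} proves the lower bound for $\adobdd$, and Section~\ref{sec:sdec} transfers it to structured decDNNF. Section~\ref{sec:upper} gives the matching upper bound.

\section{Preliminaries}
\label{sec:def}

Logarithms are in base $2$ and $[r]=\{1,\dots,r\}$. We write $\Ent$ for Shannon entropy.

\subsection{Formulas and encodings}

\paragraph{CNF-formulas.} The size $|F|$ of a CNF-formula $F$ is its number of variables plus its number of clauses. Its \emph{clause length} is the largest number of literals in a clause. It is \emph{monotone} if all its literals are positive, and we then view its clauses as sets of variables. We write $F^{(m)}$ for the conjunction of $m$ copies of $F$ on disjoint sets of variables. For a Boolean function $f$ and a partial assignment $\tau$, $f[\tau]$ is the function obtained by fixing the variables as in $\tau$.

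\paragraph{Encodings.} Let $F$ have variables $X$. A \emph{$t$-encoding} of $F$ is a Boolean function $f$ on $X\cup Y$, where $Y$ is a set of at most $t$ new variables, such that $F\equiv\exists Y f$. Nothing else is required of $f$. In particular, $X$ need not determine the values of $Y$.

\subsection{Graphs}

\paragraph{Treewidth.} A tree decomposition of a graph is a tree whose nodes carry sets of vertices, called bags, so that each edge lies in a bag and the bags containing a given vertex form a non-empty subtree. Its width is the largest bag size minus one. The incidence graph of $F$ joins each clause to its variables, and $\itw(F)$ is the least width of a tree decomposition of this graph. Primal treewidth is defined in the same way from the graph that joins two variables when they share a clause.

\paragraph{Expanders.} We use the following result on random regular graphs, completed with cliques for small $\kappa$.

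\begin{theorem}[\cite{Bol88}]
\label{thm:expander}
There is a constant $d_0$ such that for every $\kappa\ge1$ there is a graph $H_\kappa$ on $[\kappa]$ of degree at most $d_0$ in which at least $|I|$ edges leave each set $I$ with $|I|\le\kappa/2$.
\end{theorem}

\subsection{Decision DNNF and their restrictions}

\paragraph{Decision DNNF.} A decDNNF $Z$ is a rooted DAG with three kinds of nodes. A \emph{sink} computes $0$ or $1$. A \emph{decision node} tests a variable, whose value selects one of its two children. An \emph{$\wedge$-node} computes the conjunction of its two children. We write $Z_\alpha$ for the circuit rooted in $\alpha$, and $\var(Z_\alpha)$ for the variables tested in it. No path may test a variable twice, and the children of an $\wedge$-node must have disjoint sets of variables. The size $|Z|$ is the number of nodes.

\paragraph{$\adobdd$.} A decDNNF \emph{respects} a linear order if every path tests its variables in increasing order. An $\adobdd$ is a decDNNF that respects some order.

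\paragraph{Structured decDNNF.} We follow~\cite{CCR17}. A \emph{vtree} is a rooted full binary tree whose leaves are the variables, and $\var(s)$ is the set of leaves below its node $s$. A decDNNF is \emph{structured} if there is a vtree with the following property. For each internal node $\alpha$ of $Z$, with children $\alpha_1,\alpha_2$, there are siblings $s_1,s_2$ in the vtree such that:
\begin{itemize}
\item if $\alpha$ is an $\wedge$-node, then $\var(Z_{\alpha_1})\subseteq\var(s_1)$ and $\var(Z_{\alpha_2})\subseteq\var(s_2)$;
\item if $\alpha$ tests $x$, then $x\in\var(s_1)$ and $\var(Z_{\alpha_1})\cup\var(Z_{\alpha_2})\subseteq\var(s_2)$.
\end{itemize}

A variable is fixed by bypassing the nodes that test it. This does not increase the size, and the circuit still respects the same order or vtree.

\section{Lower bound for $\adobdd$}
\label{sec:aobdd}

Let $k_0$ be a sufficiently large absolute constant. We call integers $n,k,\ell,t$ \emph{admissible} if $k,\ell\ge k_0$, $t\ge0$ and $n\ge k^3(t+1)$, and we write
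\[ \mu=\min\Big(\ell,\ \log\frac{n}{t+1}\Big). \]
Our main result is the following. All hidden constants are absolute.

\begin{theorem}
\label{thm:main}
For all admissible $n,k,\ell,t$, there is a monotone CNF $F$ with $n/8\le|F|\le n/4$, $\itw(F)\le k$, clause length at most $\ell$ and $O(1)$ occurrences of each variable, such that the following holds. If $F$ is the disjunction of at most $2^t$ $\adobdd$s respecting a common order, then one of them has size $2^{\Omega(k\mu)}$. In particular, every $\adobdd$ computing a $t$-encoding of $F$ has size $2^{\Omega(k\mu)}$.
\end{theorem}

The last sentence follows by fixing the auxiliary variables in all possible ways. The proof has three steps. Section~\ref{sec:switch} gives a condition on a monotone formula under which its disjoint copies resist auxiliary variables. Section~\ref{sec:generic} reduces this condition to a width measure for a graph equipped with sets of vertices. Section~\ref{sec:instances} constructs instances for which this width is large although the sets and the treewidth are small.

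\subsection{Disjunctions of $\adobdd$s}
\label{sec:switch}

We start from a decomposition property established in~\cite{CCR17}.

\begin{lemma}
\label{lem:cut}
Let $Z$ respect $<$, let $P$ be an initial segment of $<$ and let $\tau\in\{0,1\}^P$. There is a set $W$ of nodes such that $Z[\tau]\equiv\bigwedge_{\alpha\in W}Z_\alpha$ and the sets $\var(Z_\alpha)$, $\alpha\in W$, are disjoint from each other and from $P$.
\end{lemma}
\begin{proof}
We use induction on $Z$. If the root is a sink or tests a variable outside $P$, take the root alone. If it tests a variable of $P$, take the set for the child selected by $\tau$. If it is an $\wedge$-node, take the union of the sets for its children.
\end{proof}

Let $\Phi$ be a monotone CNF and $\tau\in\{0,1\}^P$. The \emph{residual clauses} are the sets $C\setminus P$, where $C$ is a clause not satisfied by $\tau$. We say that $\tau$ is \emph{consistent} if none of them is empty. A variable $a$ is \emph{forced} if $\{a\}$ is a residual clause. A \emph{link} is an inclusion-minimal residual clause with at least two variables, so a forced variable belongs to no link. Two variables are \emph{linked} if they are joined by a non-empty sequence of links in which consecutive links intersect.

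We say that $\Phi$ \emph{has $r$ switches} if, for every order of its variables, there are an initial segment $P$, variables $a_0,\dots,a_r\notin P$ and consistent assignments $\tau_A\in\{0,1\}^P$, for $A\subseteq[r]$, such that under $\tau_A$:
\begin{itemize}
\item $a_i$ is forced for every $i\in A$, and
\item $a_i$ is linked to $a_0$ for every $i\in[r]\setminus A$.
\end{itemize}
The assignments $\tau_A$ are then pairwise distinct.

The next proof distributes an entropy deficit among independent copies, as is usual in direct sum and direct product theorems~\cite{Raz98,BJKS04}. We apply the chain rule in the order of the circuit. This lets us condition on everything the circuit has read, including what it has read in the other copies.

\begin{theorem}
\label{thm:sum}
Let $\Phi$ be a monotone CNF with $q\ge1$ literal occurrences and $r$ switches, and let $m\ge\max(1,4qt)$. If $\Phi^{(m)}$ is the disjunction of at most $2^t$ $\adobdd$s respecting a common order $<$, then one of them has size at least $2^{r-4}$.
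\end{theorem}
\begin{proof}
\emph{A distribution on models.} Let $X_j$ be the variables of the $j$th copy. The order induced on $X_j$ gives a segment $P_j$ and assignments $\tau^j_A$. Put $R_j=X_j\setminus P_j$. For a link $D$ under $\tau^j_A$ and $x\in D$, let $\theta_{D,x}\in\{0,1\}^{R_j}$ be $0$ on $D\setminus\{x\}$ and $1$ elsewhere. Let $\Theta^j_A$ consist of all these assignments and the all-one assignment. Then $|\Theta^j_A|\le q+1\le2q$. By the minimality of links and the consistency of $\tau^j_A$, each member of $\Theta^j_A$ satisfies all residual clauses.

Let $\nu_j$ be the distribution of $\tau^j_A\cup\theta$, where $A\subseteq[r]$ is uniform and then $\theta\in\Theta^j_A$ is uniform. The product $\nu$ of the $\nu_j$ is supported on models of $\Phi^{(m)}$. Hence some disjunct $Z$ is satisfied with probability $\nu(Z)\ge2^{-t}$. Let $\xi$ be drawn from $\nu$ conditioned on satisfying $Z$.

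\emph{Choice of a copy.} Each possible value $\sigma$ of $\xi$ has probability $\nu(\sigma)/\nu(Z)$. Therefore
\[ \sum_{j=1}^m\Ex\big[-\log\nu_j(\xi|_{X_j})\big]-\Ent(\xi)=-\log\nu(Z)\le t. \]
By the chain rule, $\Ent(\xi)=\sum_j\eta_j$, where
\[ \eta_j=\sum_{x\in X_j}\Ent\big(\xi(x)\bigm|\xi|_{\{y\,:\,y<x\}}\big) \]
and $y$ ranges over the variables of all copies. So some $j$ satisfies
\[ \Ex\big[-\log\nu_j(\xi|_{X_j})\big]-\eta_j\le t/m\le1/(4q). \]
Fix this $j$, and write $R,\tau_A,\Theta_A,a_0,\dots,a_r$ for its objects. Let $P$ be the smallest initial segment of the whole order that contains $P_j$. Then $P\cap X_j=P_j$.

Let $\mathbf A$ be the random set with $\xi|_{P_j}=\tau_{\mathbf A}$. The last expectation equals $r+\Ex\log|\Theta_{\mathbf A}|$. Dropping conditions does not decrease entropy, so the chain rule also gives $\eta_j\le\Ent(\mathbf A)+\Ent(\xi|_R\mid\xi|_P)$. Consequently
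\begin{equation}
\label{eq:deficit}
\big(r-\Ent(\mathbf A)\big)+\big(\Ex\log|\Theta_{\mathbf A}|-\Ent(\xi|_R\mid\xi|_P)\big)\le\frac1{4q}.
\end{equation}
Both terms are non-negative, because $\xi|_P$ determines $\mathbf A$ and $\xi|_R\in\Theta_{\mathbf A}$.

\emph{Many sets survive.} Let $\pi$ be a possible value of $\xi|_P$, and $A$ the set it determines. Call $\pi$ \emph{good} if, given $\xi|_P=\pi$, every member of $\Theta_A$ is a possible value of $\xi|_R$. If $\pi$ is not good, then
\[ \log|\Theta_A|-\Ent(\xi|_R\mid\xi|_P=\pi)\ge\log\frac{|\Theta_A|}{|\Theta_A|-1}\ge\frac1{2q}. \]
By~\eqref{eq:deficit}, $\xi|_P$ is thus good with probability at least $1/2$. Let $\calA$ be the family of sets determined by good values. Then
\[ r-1\le\Ent(\mathbf A)\le1+\tfrac12\log|\calA|+\tfrac12r, \]
which gives $|\calA|\ge2^{r-4}$.

\emph{Each surviving set has its own node.} Let $A\in\calA$ with $A\ne[r]$, and let $\pi$ be a good value that determines $A$. Each $\theta\in\Theta_A$ extends to a model $\hat\theta$ of $Z[\pi]$. Apply Lemma~\ref{lem:cut} to $\pi$. Partition the variables outside $P$ into the non-empty sets $\var(Z_\alpha)$, $\alpha\in W$, and singletons. Models of $Z[\pi]$ can be combined freely across the parts.

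Suppose that a link $D$ contains variables $x,y$ from different parts. Use $\hat\theta_{D,y}$ on the part of $x$ and $\hat\theta_{D,x}$ elsewhere. This is a model of $Z[\pi]$ which is $0$ on all of $D$, although $Z$ implies $\Phi^{(m)}$. Hence each link lies in one part, and a single node $\alpha_A\in W$ has all the variables linked to $a_0$ in $\var(Z_{\alpha_A})$.

If $i\notin A$, then $a_i$ belongs to a link, so some member of $\Theta_A$ sets it to $0$. If $i\in A$, then no model of $Z[\pi]$ sets $a_i$ to $0$, and every model of $Z_{\alpha_A}$ extends to a model of $Z[\pi]$. Therefore
\[ [r]\setminus A=\{i\in[r] : a_i\in\var(Z_{\alpha_A})\text{ and $Z_{\alpha_A}$ has a model with }a_i=0\}. \]
So the nodes $\alpha_A$ are distinct. None of them is a sink, and hence $|Z|\ge|\calA|$.
\end{proof}

\subsection{Generic instances}
\label{sec:generic}

Let $G=(V,E)$ be a graph and $\calS$ a family of non-empty subsets of $V$. The \emph{components} of $U\subseteq V$ are those of the graph on $U$ in which two vertices are adjacent when they are adjacent in $G$ or belong to a common member of $\calS$. The \emph{boundary} $\partial K$ of $K\subseteq V$ is the set of vertices outside $K$ that have a neighbour in $K$ in the graph $G$. Thus $\calS$ holds components together but does not contribute to their boundary. We define
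\[ \wid(G,\calS)=\min_{\prec}\ \max_{U,K}\ |\partial K|, \]
where $\prec$ ranges over the linear orders of $V$, $U$ over the final segments of $\prec$, and $K$ over the components of $U$.

For every $S\in\calS$, $v\in S$ and \emph{colour} $c\in\{1,2\}$, attach to $G$ a pendant path $v,z^c_{S,v},y^c_{S,v}$. Call the resulting graph $G'$. The monotone formula $\Phi(G,\calS)$ has as variables the vertices of $G'$ and a spare variable $e^c_S$ for each $S$ and $c$. Its clauses are:
\begin{itemize}
\item the \emph{edge clause} $u\vee v$ for every edge $\{u,v\}$ of $G'$;
\item the \emph{set clause} $C^c_S=e^c_S\vee\bigvee_{v\in S}y^c_{S,v}$ for every $S$ and $c$.
\end{itemize}
The set clauses are pairwise disjoint. The use of two colours comes from~\cite{CCR17}: one colour prevents decomposition while the other is free to carry information.

\begin{lemma}
\label{lem:generic}
Let $d\ge1$ and $\beta=(3d+1)^5$. If $G$ has degree at most $d$ and each vertex is in at most $d$ members of $\calS$, then $\Phi(G,\calS)$ has $\lfloor\wid(G,\calS)/(4\beta)\rfloor$ switches.
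\end{lemma}
\begin{proof}
Write $w=\wid(G,\calS)$ and $r=\lfloor w/(4\beta)\rfloor$. We may assume $r\ge1$. Distances are taken in $G'$. This graph has degree at most $3d$, so a ball of radius $5$ has at most $\beta$ vertices.

Fix an order $<$ of the variables. For $v\in V$, let $\first(v)$ be the least vertex of $G'$ within distance $2$ of $v$. Order $V$ by $\first$, breaking ties arbitrarily. Some final segment $U$ has a component $K$ with $|\partial K|\ge w$. Let $p=\min_{v\in U}\first(v)$, and let $P$ be the set of variables smaller than $p$. No vertex of $P$ is within distance $2$ of $K$.

Every $u\in\partial K$ lies outside $U$, so $\first(u)\le p$. Equality holds for at most $\beta$ of them. Each of the others is at distance exactly $2$ from $P$. For each such $u$, choose a path $v,u,a,b$ with $v\in K$, $a\notin P$ and $b\in P$. The path has vertices of at most one colour. By symmetry, we may assume that at least half of the paths avoid colour $2$. Since $(w-\beta)/(2\beta)\ge r$, we can greedily select $r$ of these paths, $v_i,u_i,a_i,b_i$, with the $u_i$ at pairwise distance at least $6$. For $i\ne j$, the vertex $b_j$ is neither equal nor adjacent to $a_i$ or $b_i$. Let $a_0$ be any vertex of $K$.

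Call $S\in\calS$ \emph{used} if $|S\cap K|\ge2$. For $A\subseteq[r]$, let $\tau_A$ give the value $0$ to
\begin{itemize}
\item the variables $b_i$ with $i\in A$, and
\item the variables of $C^2_S\cap P$ for every used $S$,
\end{itemize}
and the value $1$ to the rest of $P$.

We first check consistency. No two zeros are adjacent, because the only neighbour of $y^2_{S,v}$ is $z^2_{S,v}$, which is never set to $0$. The spare variable of a set clause is not set to $0$, unless the clause is $C^2_S$ with $S$ used. In that case at least two of its variables are outside $P$.

If $i\in A$, the clause $a_i\vee b_i$ forces $a_i$. Conversely, a forced variable is either adjacent to a zero or belongs to a set clause of colour $1$. The following variables are therefore outside $P$ and not forced:
\begin{itemize}
\item the vertices of $K$, the vertices of their pendant paths of colour $2$, and the $u_i$, since none of these has a neighbour in $P$;
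\item the $a_i$ with $i\notin A$, since such an $a_i$ is in no set clause, is adjacent to no $b_j$ with $j\in A$, and is adjacent to no $y^2_{S,v}$.
\end{itemize}
Every edge clause between two of these variables is a link. If $S$ is used, then $C^2_S\setminus P$ is a link too: a smaller residual clause inside it would come from an edge clause with some $z^2_{S,v}$ set to $0$. Since $K$ is connected through edges of $G$ and used sets, links join $a_0$ to every other vertex of $K$. For $i\notin A$, the path $v_i,u_i,a_i$ then links $a_i$ to $a_0$.
\end{proof}

\subsection{Instances with short clauses and small incidence treewidth}
\label{sec:instances}

In~\cite{CCR17}, a clause that reaches every vertex keeps the unread part of the graph in one piece. Small sets cannot do this, because an order can exhaust a set and detach everything behind it. We arrange the sets so that exhausting one either creates a large boundary or requires several others, further down a tree, to be exhausted first.

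Let $h=2^g\ge8$. Let $T$ be the tree of words over $\{0,1,2,3\}$ of length at most $h+2g$, rooted in the empty word. A word $v$ is \emph{inner} if $|v|\le h+g$. Its \emph{cluster} and its \emph{span} are
\[ \cl(v)=v\,\{2,3\}\,\{0,1\}^{g-1},\qquad \spn(v)=\{v\}\cup v\,\{2,3\}\,\{0,1\}^{\le g-1}. \]
The span is a complete binary tree with root $v$, and its $h$ leaves form the cluster. For an inner word $v$ with parent $p$, put
\[ S_v=\cl(v)\cup\cl(p),\qquad D_v=\spn(v)\cup\spn(p), \]
and let $\calS$ be the family of the sets $S_v$. The set $D_v$ is connected in $T$ and contains $S_v$.

The clusters are pairwise disjoint. A word $u$ lies in at most two spans: if $u\in\spn(v)$ and $u\ne v$, then $v$ is the part of $u$ before its last letter from $\{2,3\}$. Since $T$ has degree at most $5$, each word belongs to at most $5$ sets $S_v$ and at most $10$ sets $D_v$.

The next proof is a weighted form of the classical argument for pebbling trees~\cite{PH70}.

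\begin{lemma}
\label{lem:pebble}
We have $\wid(T,\calS)\ge h/20$.
\end{lemma}
\begin{proof}
Delete the vertices of $T$ one at a time in some order. Suppose that every component of the remaining vertices always has a boundary of size at most $b$, where $b<h/20$.

An inner word is \emph{dead} once its whole cluster is deleted. It is \emph{active} if neither it nor any of its ancestors is dead. It carries a \emph{pebble} if it is dead and no proper ancestor is dead. Each deletion kills at most one word.

Consider any time at which the root is not dead. Through the sets $S_v$, the remaining vertices in the clusters of active words all lie in one component $K$. We note two consequences.
\begin{enumerate}
\item[(a)] \emph{There are at most $10b$ pebbles.} If $v$ carries a pebble, its parent is active. The connected set $D_v$ then contains a vertex of $K$ and a deleted vertex, and so it meets $\partial K$. Each vertex is in at most $10$ sets $D_v$.
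\item[(b)] \emph{If $|v|\le h$, at most $b$ words of $\cl(v)$ are both deleted and active.} The words of $\cl(v)$ are inner. If such a word $u$ is deleted and active, its subtree contains $u$ and a vertex of $K$, and so it meets $\partial K$. These subtrees are disjoint.
\end{enumerate}

We prove the following claim by induction from the bottom of the tree. \emph{If $v$ receives a pebble at time $s$, then at some time $s'\le s$ the subtree of $v$ contains at least $\max(1,1+(h-|v|)/2)$ pebbles. If $|v|<h$, we can take $s'<s$.}

For $|v|\ge h$, take $s'=s$. Now let $|v|<h$. At time $s-1$ the word $v$ is active and $h-1$ words of $\cl(v)$ are deleted. By~(b), at least $h-1-b\ge3h/4$ words of $\cl(v)$ are not active. Each of them lies at or below a pebble in $\spn(v)\setminus\{v\}$. Let $v_1,\dots,v_p$ be the pebbled words of this set at time $s-1$, and let $d_i=|v_i|-|v|$. The subtree of $v_i$ contains exactly $h2^{-d_i}$ words of $\cl(v)$, so
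\[ \sum_{i=1}^p2^{-d_i}\ge\frac34. \]
Number the $v_i$ so that the times given by the induction hypothesis satisfy $s_1\le\dots\le s_p\le s-1$. Some $i$ has $d_i\le2(i-1)$, since otherwise the sum would be at most $\sum_{i\ge1}2^{1-2i}=2/3$.

At time $s_i$, the subtree of each $v_j$ with $j<i$ contains a dead word, and no proper ancestor of $v_j$ is dead. Each of these subtrees therefore contains a pebble. The subtrees of $v_1,\dots,v_i$ are disjoint, so the number of pebbles below $v$ is at least
\[ (i-1)+1+\frac{h-|v|-d_i}{2}\ge1+\frac{h-|v|}{2}. \]
This proves the claim.

The root eventually receives a pebble. By the claim, there are at least $1+h/2>10b$ pebbles at some earlier time, which contradicts~(a).
\end{proof}

To gain a factor proportional to the treewidth, we replace each node by a connected graph, as Razgon does in his lower bounds for branching programs~\cite{Rzg14,Rzg16}. Let $G_\kappa$ be the Cartesian product of $T$ and the expander $H_\kappa$. Each \emph{block} $\{u\}\times[\kappa]$ is a copy of $H_\kappa$, and $(u,i)$ is adjacent to $(u',i)$ whenever $u,u'$ are adjacent in $T$. Let $\calS_\kappa=\{S\times\{i\}:S\in\calS,\ i\in[\kappa]\}$.

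\begin{lemma}
\label{lem:thick}
We have $\wid(G_\kappa,\calS_\kappa)\ge\kappa h/(40(d_0+1))$.
\end{lemma}
\begin{proof}
Delete the vertices of $G_\kappa$ in some order. A word $u$ \emph{stands} as long as the subgraph of $H_\kappa$ remaining in its block has a connected component $\Gamma_u\subseteq[\kappa]$ with more than $\kappa/2$ vertices. Initially all words stand, as $H_\kappa$ is connected. They fall one at a time and never stand again, which defines an order of $T$. By Lemma~\ref{lem:pebble}, at some time the standing words have a component $K$ with $|\partial K|\ge h/20$.

Any two sets $\Gamma_u$ intersect. Hence the sets $\{u\}\times\Gamma_u$, for $u\in K$, all lie in one component $K'$ of the remaining vertices. Let $u'\in\partial K$ be adjacent to $u\in K$, and put
\[ I=\{i:(u',i)\in K'\},\qquad J=\{i:(u',i)\in\partial K'\}. \]
We have $\Gamma_u\subseteq I\cup J$, so $|I|+|J|>\kappa/2$. The set $I$ is a union of connected components of what remains of the block of $u'$. Since $u'$ has fallen, each has at most $\kappa/2$ vertices. All edges of $H_\kappa$ leaving them end in $J$, so Theorem~\ref{thm:expander} gives $|I|\le d_0|J|$. Thus $|J|\ge\kappa/(2(d_0+1))$, and we sum over $u'\in\partial K$.
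\end{proof}

\begin{lemma}
\label{lem:params}
The formula $\Phi_{\kappa,h}=\Phi(G_\kappa,\calS_\kappa)$ has clause length $2h+1$, incidence treewidth at most $62\kappa$ and $O(1)$ occurrences of each variable. Its size and its number of literal occurrences are at most $\gamma\kappa16^h$, for an absolute integer constant $\gamma$.
\end{lemma}
\begin{proof}
Each member of $\calS_\kappa$ has $2h$ elements. The graph $G_\kappa$ has degree at most $d_0+5$, and each of its vertices receives at most $20$ pendant vertices. Moreover, $T$ has at most $4^{h+2g+1}\le16^h$ nodes. This gives everything except the treewidth.

Use $T$ as the decomposition tree. Put into the bag of $u$ the blocks of $u$ and of its parent, with their pendant vertices. These are at most $42\kappa$ variables. Add the set clauses of $S_v\times\{i\}$, in both colours, for all $i$ and all $v$ with $u\in D_v$. These are at most $20\kappa$ clauses, and each occupies a connected set of bags. Finally, each edge clause and each spare variable is placed, with its neighbours, in a new leaf bag of size at most $3$.
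\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main}).]
Let $L=\log(n/(t+1))$, so that $k\le2^{L/3}$. Let $\kappa=\lfloor k/62\rfloor$, and let $h$ be the largest power of two not exceeding $\min(\ell/3,L/48)$. Then $2h+1\le\ell$ and $h\ge\mu/96$, and $h\ge8$ if $k_0$ is large enough. Put $\Phi=\Phi_{\kappa,h}$ and $N=\gamma\kappa16^h$. Again for $k_0$ large enough,
\[ 16N^2\le16\gamma^2\,2^{2L/3}\,2^{L/6}\le2^L. \]
Hence $m=\lfloor n/(4|\Phi|)\rfloor$ is at least $4N(t+1)$. By Lemma~\ref{lem:params}, $F=\Phi^{(m)}$ has the required size, treewidth, clause length and number of occurrences. By Lemmas~\ref{lem:generic} and~\ref{lem:thick}, $\Phi$ has $r\ge\lfloor c\kappa h\rfloor$ switches, for an absolute constant $c>0$. Theorem~\ref{thm:sum} gives a disjunct of size at least $2^{r-4}$, which is $2^{\Omega(k\mu)}$ when $k_0$ is large enough.
\end{proof}

\section{Lower bound for structured decDNNF}
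\label{sec:sdec}

We now give up monotonicity and obtain formulas that are hard for both models.

\begin{theorem}
\label{thm:both}
For all admissible $n,k,\ell,t$, there is a CNF $F$ with $n/8\le|F|\le n$, $\itw(F)\le k$, clause length at most $\ell$ and $O(1)$ occurrences of each variable, such that every structured decDNNF and every $\adobdd$ computing a $t$-encoding of $F$ has size $2^{\Omega(k\mu)}$.
\end{theorem}

Section~\ref{sec:nosim} shows that the theorem cannot be obtained from a general simulation. Section~\ref{sec:twins} gives a simulation for formulas in which every variable has a twin, and this is enough.

\subsection{No general simulation}
\label{sec:nosim}

\begin{proposition}
\label{prop:nosim}
For infinitely many $N$, there is a function that has a structured decDNNF of size at most $N$ and whose $\adobdd$s all have size $N^{\Omega(\log N)}$.
\end{proposition}
\begin{proof}
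Razgon~\cite{Rzg14} constructs, from a binary tree of height $r$ and cliques of size $r$, a CNF $f$ of size $2^{O(r)}$ and primal treewidth $O(r)$ whose OBDDs have size $2^{\Omega(r^2)}$. By~\cite{OD14}, $f$ has a structured decDNNF of size $2^{O(r)}$. Let $X$ be its variables, and let $f'$ be a copy of $f$ on new variables $X'$. Make the vtrees of $f$ and $f'$ siblings. Each of the functions $\neg x'\vee f$, for $x'\in X'$, and $\neg x\vee f'$, for $x\in X$, then needs just one more decision node. Select among these functions by a decision tree on further new variables, placed at the top of the vtree. The result is a structured decDNNF of size $2^{O(r)}$.

Take an $\adobdd$ for the same function. By symmetry, assume that the last variable of $X\cup X'$ is some $x'\in X'$. Fixing variables gives an $\adobdd$ for $\neg x'\vee f$ with $x'$ last. Apply Lemma~\ref{lem:cut} to an assignment $\tau$ of an initial segment of $X$ with $f[\tau]\not\equiv1$. Setting $x'=0$ shows that every node of $W$ that does not involve $x'$ computes $1$. So the remaining node computes $\neg x'\vee f[\tau]$. The circuit thus has a separate node for each such subfunction of $f$. Up to one, the number of these subfunctions is the size of the reduced OBDD of $f$ in this order.
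\end{proof}

\subsection{Instances with twin variables}
\label{sec:twins}

For a CNF $F$ on $X$, let $F^=$ be obtained by adding, for each $x\in X$, a new variable $x'$ and the clauses $x\vee\neg x'$ and $\neg x\vee x'$. We call the variables of $F^=$ \emph{visible}, to distinguish them from the auxiliary variables of an encoding.

\begin{lemma}
\label{lem:twins}
Suppose that a $t$-encoding of $F^=$ is computed by a structured decDNNF or an $\adobdd$ of size $N$. Then $F$ is the disjunction of at most $2^t$ $\adobdd$s of size at most $3N$ respecting a common order.
\end{lemma}
\begin{proof}
Fix the auxiliary variables in all possible ways and discard the unsatisfiable circuits. The disjunction of the others is $F^=$. Let $Z$ be one of them. We \emph{clean} $Z$ by replacing each unsatisfiable node with a $0$-sink and deleting the unreachable nodes.

Let $\alpha$ be an internal node of a clean circuit, and choose a path from the root to $\alpha$. Assign the variables tested before $\alpha$ so as to follow the path. For each $\wedge$-node before $\alpha$, add a model of the child that the path does not enter. These choices concern sets of variables that are disjoint from each other and from $\var(Z_\alpha)$. We call the result a \emph{context} of $\alpha$. Every assignment that extends it and satisfies $Z_\alpha$ is a model of $Z$.

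\emph{From a vtree to an order.} Suppose that the original circuit is structured. Let $\alpha$ be a node of $Z$ that tests $x$ and has another decision node below it, and let $s_1,s_2$ be its siblings in the vtree. We claim that $x$ is the only visible variable of $\var(s_1)$.

Suppose that $y$ is another one. Then $y\notin\var(Z_\alpha)$. The set $\var(Z_\alpha)$ meets both $\var(s_1)$ and $\var(s_2)$, so every subtree of the vtree that contains it also contains $y$. At each node on a path to $\alpha$, the variables given to the context lie in the sibling of such a subtree. The context therefore leaves $y$ unassigned. So $Z$ has two models that differ only on $y$. This is impossible, because $y$ equals its twin in every model.

Order the visible variables by a depth-first traversal of the vtree. At each node, first enter a child containing exactly one visible variable, if there is such a child. By the claim, $x$ precedes all the variables tested below $\alpha$, except possibly when $s_2$ also contains just one visible variable. In that case $Z_\alpha$ has two variables, and we replace it with a correctly ordered decision tree having three decision nodes. After cleaning, we have an $\adobdd$ of size at most $3N$. Its order depends only on the vtree.

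\emph{Removing the twins.} In both cases we now have clean $\adobdd$s with a common order. In each pair of twins, quantify the later variable existentially. In a decomposable circuit, this is done by replacing each node that tests such a variable with the disjunction of its children~\cite{Dar01}. The earlier twin is not tested below this node. If both children were satisfiable, a context would give two models that agree on the earlier twin and differ on the later one. Hence one child is the $0$-sink, and the disjunction is simply the other child.

Finally, rename the remaining member of each pair $\{x,x'\}$ to $x$. The resulting $\adobdd$s respect a common order, and their disjunction is $F$.
\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:both}).]
Take $F$ from Theorem~\ref{thm:main} and use $F^=$. We have $|F|\le|F^=|\le4|F|$. The new variables and clauses fit into pendant bags of size $3$, and each variable gains two occurrences. The bound follows from Lemma~\ref{lem:twins} and Theorem~\ref{thm:main}.
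\end{proof}

Taking $\ell=\lfloor\varepsilon\log(n/8)\rfloor$, $t=\lfloor n^{1-\varepsilon}\rfloor$ and $n$ large gives the following.

\begin{corollary}
\label{cor:eps}
Let $0<\varepsilon<1$ and $k\ge k_0$. There are arbitrarily large CNFs $F$ with $\itw(F)\le k$ and clause length at most $\varepsilon\log|F|$ such that every encoding of $F$ with at most $|F|^{1-\varepsilon}$ auxiliary variables needs size $|F|^{\Omega(\varepsilon k)}$, both as a structured decDNNF and as an $\adobdd$.
\end{corollary}

\section{Upper bound for both restrictions}
\label{sec:upper}

This section combines known constructions to match the exponent of Theorem~\ref{thm:both}.

\begin{theorem}
\label{thm:upper}
Let $k,\ell\ge1$ and $t\ge0$. Every CNF $F$ with $|F|\le n$, $\itw(F)\le k$ and clause length at most $\ell$ has a $t$-encoding with the same number of models that is computed by a structured $\adobdd$ of size
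\[ n\cdot2^{O\left(k\cdot\min\left(\ell,\ \log\left(2+\frac{kn}{t+1}\right)\right)\right)}. \]
For admissible parameters, this is $n\cdot2^{O(k\mu)}$.
\end{theorem}

In particular, if $\ell=o(\log n)$ or $t=n^{1-o(1)}$, the size is at most $f(k)n^2$ for some function $f$. So $\varepsilon$ cannot be replaced by a quantity tending to zero in either condition of Corollary~\ref{cor:eps} without making the size FPT.

Following Cal\`i and Razgon~\cite{CR19}, we call a rooted tree decomposition of the incidence graph \emph{one-sided} if the bags containing any given clause form a downward path. The next lemma is the compilation counterpart of their construction for regular resolution, in the style of~\cite{OD14}.

\begin{lemma}
\label{lem:onesided}
A CNF that has a one-sided decomposition of width $w\ge1$ with $p$ nodes is computed by a structured $\adobdd$ of size $2^{O(w)}p$.
\end{lemma}
\begin{proof}
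Let $X_u$ be the set of variables whose highest bag is that of $u$. A \emph{state} at $u$ gives values to the variables shared with the parent bag, and marks some of the shared clauses as satisfied. For each $u$ and each state, build a complete decision tree on $X_u$, in a fixed order. At a leaf of this tree, all variables of the bag have values, and we also mark the clauses of the bag that these values satisfy. If an unmarked clause has its lowest bag at $u$, the leaf is a $0$-sink. Otherwise it is the conjunction, over the children of $u$, of their circuits for the resulting states. Every clause meets all its variables along its path, so the circuit at the root computes the formula. Its size is $2^{O(w)}p$.

The circuit respects the order that lists the sets $X_u$ in preorder. To define a vtree for $u$, list the variables of $X_u$ and then the non-empty vtrees of its children, and join them in a right comb. Bracket the conjunctions in the same way, and simplify subcircuits without variables. The circuit then respects the vtree of the root.
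\end{proof}

\begin{proof}[Proof (of Theorem~\ref{thm:upper}).]
Take a rooted binary tree decomposition of the incidence graph, of width at most $k$ and with $p=O(n)$ nodes.

\emph{Short clauses.} As in~\cite{KV00}, replace each clause by its variables in every bag. Then attach, for each clause, a leaf bag holding the clause and its variables. This decomposition is one-sided and has width $O(k\ell)$. Lemma~\ref{lem:onesided} gives size $2^{O(k\ell)}n$ with no auxiliary variables.

\emph{Splitting.} We split clauses as in~\cite{SS10b}, but only in a few places. Let $r=\lfloor t/(k+1)\rfloor$ and $M=\lceil p/(r+1)\rceil=O(1+kn/(t+1))$. Repeatedly detach a minimal subtree with at least $M$ nodes. This cuts at most $r$ edges and leaves \emph{pieces} with fewer than $2M$ nodes. For each cut edge $e$ and each clause $C$ in both of its bags, introduce a variable $y_{C,e}$. There are at most $r(k+1)\le t$ of these.

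Assign each literal occurrence to a bag containing its variable and its clause. For a piece $Q$ and a clause $C$ appearing in it, let $C_Q$ consist of the literals of $C$ assigned to $Q$ and the variables $y_{C,e}$ of the cut edges directly below $Q$. If $e$ is the cut edge directly above $Q$ and $y_{C,e}$ exists, impose $y_{C,e}\leftrightarrow C_Q$. We express this by the \emph{main clause} $\neg y_{C,e}\vee C_Q$ and the binary clauses $y_{C,e}\vee\neg\lambda$ for $\lambda\in C_Q$. Otherwise, impose the main clause $C_Q$. In the resulting formula $F'$, the variable $y_{C,e}$ equals the disjunction of the literals of $C$ assigned below $e$. So $F'$ is a $t$-encoding of $F$, and each model of $F$ has exactly one extension.

In each bag of a piece $Q$, replace a clause $C$ by its main clause for $Q$, its variable for the edge above $Q$, and its variables for the cut edges directly below that bag, where these exist. Bags now have size at most $4(k+1)$. Apart from the added binary clauses, this is a decomposition of the incidence graph of $F'$, and each main clause stays within one piece.

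By recursively removing a centroid, the tree $Q$ has a path decomposition with at most $|Q|$ bags of at most $1+\log(2M)$ nodes. Add the root of $Q$ to all of them, and replace every node with the contents of its bag. Direct this path downward. For each cut edge, attach the top of the lower piece's path to a bag of the upper piece's path that contained the upper end of the edge. Finally, put each added binary clause in a new leaf bag with its two variables, which already share a bag. We obtain a one-sided decomposition of $F'$ with $O(kn)$ nodes and width $O(k\log(2M))$, and Lemma~\ref{lem:onesided} applies.
\end{proof}

\section{Future research}
\label{sec:conclusion}

Theorem~\ref{thm:main} requires all the disjuncts to respect one order, because the distribution in Theorem~\ref{thm:sum} is chosen from that order. A solver that divides its input into cases and selects a new static order for each case is not covered. We do not know whether the same bound holds for such a solver.

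Our proofs also make no attempt to optimise constants, and they apply only when the incidence treewidth exceeds $k_0$. It would be interesting to find the smallest incidence treewidth at which the exponential dependence on the clause length appears.

\end{document}
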